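# A phase transition in the posterior consistency of Beta-Binomial stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta-Binomial stick-breaking priors connect the Dirichlet and Geometric processes through a dependence parameter $\kappa$. We determine where along this path the posterior stops learning from a sample of size $n$. It is consistent at every true distribution if and only if $\kappa=o(n)$. If $\kappa/n\to c$ and the true distribution is diffuse, the posterior converges to a mixture of the truth and the base measure. The weight of the base measure is the largest eigenvalue of an explicit Jacobi matrix, and it increases continuously from $0$ to $1$ with $c$.

When $\kappa$ is random, Poisson, geometric and polynomial tails for its prior lead respectively to consistency, partial inconsistency and convergence to the base measure.

***Keywords:*** Beta-Binomial Markov chain, Geometric process prior, Jacobi matrix, Posterior consistency, Stick-breaking prior

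## 1 Introduction

A basic requirement on a nonparametric prior is that enough data should overrule it. For discrete random probability measures this is delicate, since the model is not dominated and full support is no guarantee. Consider a species sampling process over a Polish space $S$, written in stick-breaking form,

$$\mu=\sum_{j\ge1}w_j\delta_{\xi_j},\qquad w_j=v_j\prod_{i<j}(1-v_i),\tag{1}$$

whose atoms are i.i.d. from a diffuse law $P_0$ and independent of the length variables $V=(v_j)$. The observations $y_1,\dots,y_n$ are modelled as a sample from $\mu$, but are in fact i.i.d. from some $P$. The posterior *converges to* $Q$ if, almost surely, the posterior probability of every weak neighbourhood of $Q$ tends to one. It is *consistent at* $P$ if it converges to $P$.

The Dirichlet process (Ferguson, 1973) is consistent at every $P$. Pitman–Yor processes with positive discount are not, because at a diffuse $P$ a fixed fraction of the mass stays on $P_0$ (James, 2008; Jang, Lee and Lee, 2010; Franssen and van der Vaart, 2022). For Gibbs-type priors, De Blasi, Lijoi and Prünster (2013) related the limit to the probability of discovering a new value, and gave examples ranging from consistency to convergence to $P_0$. Linero (2026) obtains inconsistency from an exponential-tailed prior on the total mass of a Dirichlet process. These analyses rest on tractable partition probabilities or prediction rules. Outside such classes, Hjort (2000) studied consistency for i.i.d. Beta length variables.

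Gil-Leyva, Mena and Nicoleris (2020) introduced the Beta-Binomial stick-breaking (BBSB) prior, in which $V$ is a Markov chain with $\mathsf{Be}(\alpha,\theta)$ marginals and a dependence parameter $\kappa$. The choice $\kappa=0$ gives i.i.d. length variables, hence the Dirichlet process when $\alpha=1$. The limit $\kappa\to\infty$ gives the Geometric process of Fuentes-García, Mena and Walker (2010). All these priors have full support. Gil-Leyva, Lijoi, Mena and Prünster (2026) develop the distributional theory and posterior simulation for general Markov length variables. To our knowledge, the effect of the dependence on consistency has not been considered.

We ask how much dependence a sample of size $n$ can overcome. We show that the threshold is $\kappa\asymp n$, and identify the limit of the posterior at diffuse $P$ across the whole transition. A Dirichlet process can also be made inconsistent by letting its total mass grow, but the prior then collapses onto $P_0$. Here the law of each length variable stays fixed and the priors converge to a limit with full support, so the transition is due to dependence alone.

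Section 2 introduces the operators that replace the unavailable prediction rule. Section 3 states the phase transition, and Section 4 treats a random dependence parameter. Sections 5 and 6 contain examples and a discussion. All proofs are in the Appendix.

## 2 Transfer operators of the Beta-Binomial chain

Fix $\alpha,\theta>0$, and write $(a)_m=a(a+1)\cdots(a+m-1)$. For $\kappa\in\{0,1,\dots\}$, the Beta-Binomial chain is the stationary Markov sequence $\dots,v_0,x_0,v_1,x_1,\dots$ with

$$v_j\sim\mathsf{Be}(\alpha,\theta),\qquad x_j\mid v_j\sim\mathsf{Bin}(\kappa,v_j),\qquad v_{j+1}\mid x_j\sim\mathsf{Be}(\alpha+x_j,\theta+\kappa-x_j).$$

The BBSB prior is the law of (1) built from $v_1,v_2,\dots$. By $\kappa=\infty$ we mean the Geometric process, in which all the $v_j$ coincide.

For finite $\kappa$, let $\pi$ be the law of $x_0$. For bounded $f\ge0$ and $0\le x,y\le\kappa$, define

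$$H[f](x,y)=\int_0^1 f(v)\,\frac{\mathsf{Bin}(x|\kappa,v)\,\mathsf{Bin}(y|\kappa,v)}{\sqrt{\pi(x)\pi(y)}}\,\mathsf{Be}(v|\alpha,\theta)\,dv .$$

Extended by zeros, this is a positive semidefinite operator on $\ell^2(\{0,1,\dots\})$. It is diagonally similar to a transition matrix weighted by $f$:

$$H[f](x,y)=\sqrt{\pi(x)/\pi(y)}\;\mathbb E\big[f(v_1)\mathbf 1_{\{x_1=y\}}\mid x_0=x\big].\tag{2}$$

In particular $H[1]\le I$. For $m\ge1$ put

$$A_m=H[(1-v)^m],\qquad B_m=H[mv(1-v)^{m-1}],\qquad D_m=I-A_m,$$

$$\lambda_m=\big\|D_m^{-1/2}B_mD_m^{-1/2}\big\|.$$

When $m$ observations remain to be allocated, $A_m$ describes a stick that receives none of them, and $B_m$ a stick that receives exactly one. Since $A_m+B_m\le H[1]$, we have $\lambda_m\le1$.

For $c\in(0,\infty)$, let $r\in(0,1)$ solve $c=r/(1-r)^2$, and set

$$\tau=\frac{1-r}{1+r},\qquad \gamma_k=\frac{r^{\alpha+2k}}{1-r^{\alpha+2k}},\quad k\ge0 .$$

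Let $J(c)$ be the symmetric tridiagonal matrix with entries

$$J_{k,k}=\tau(\alpha+2k)\gamma_k,\qquad J_{k,k+1}=\tau\sqrt{(k+1)(\alpha+k)\gamma_k\gamma_{k+1}},\qquad k\ge0.\tag{3}$$

Its entries decay geometrically, so it is compact. We denote its largest eigenvalue by $\rho(c)$.

**Proposition 2.1.** *If $m\to\infty$ and $\kappa/m\to c\in(0,\infty)$, then $\lambda_m\to\rho(c)$.*

**Proposition 2.2.** *The function $\rho$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $(0,1)$, and $\rho(c)\sim\alpha c^\alpha$ as $c\to0$.*

Accordingly, we set $\rho(0)=0$ and $\rho(\infty)=1$. Note that $\rho$ does not depend on $\theta$.

## 3 Posterior limits of Beta-Binomial stick-breaking priors

Introduce allocation variables $d=(d_1,\dots,d_n)$, which given the chain are i.i.d. with probabilities $(w_j)$, so that $y_i=\xi_{d_i}$. We use the usual version of the posterior of a species sampling process. The chain and $d$ are conditioned on the event that $d$ has the same ties as the data. Then $\xi_{d_i}$ is set to $y_i$, and the other atoms remain i.i.d. from $P_0$.

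**Theorem 3.1.** *Suppose a sample of size $n$ is analysed with the BBSB prior with parameters $(\kappa_n,\alpha,\theta,P_0)$, where $\kappa_n\in\{0,1,\dots,\infty\}$ and $\kappa_n/n\to c\in[0,\infty]$.*

*(i) If $c=0$, the posterior is consistent at every probability measure $P$.*

*(ii) For any $c$ and every diffuse $P$, the posterior converges to*

$$(1-\rho(c))\,P+\rho(c)\,P_0 .$$

Part (i) allows $P$ to be discrete, diffuse or mixed, with no condition on the decay of its atoms. Applying (ii) along subsequences, at a diffuse $P\ne P_0$, gives the converse.

**Corollary 3.2.** *The posterior is consistent at every $P$ if and only if $\kappa_n=o(n)$. In particular, every BBSB prior with fixed finite $\kappa$ is consistent at every $P$, whereas the posterior of the Geometric process converges to $P_0$ at every diffuse $P$.*

Thus the limits $\kappa\to\infty$ and $n\to\infty$ do not commute: one order returns the truth, and the other returns the prior guess.

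### 3.1 The probability of a sample without ties

Let $K_n$ be the number of distinct values in a sample of size $n$ from the model, and let $q_n=\mathbb P[K_n=n]$. Data from a diffuse law have no ties, and $q_{n+1}/q_n$ is then the predictive probability of a new value. Define

$$\Phi(c)=\int_0^1\log\rho(c/u)\,du,\qquad c\in[0,\infty].$$

This function increases continuously and strictly from $\Phi(0)=-\infty$ to $\Phi(\infty)=0$.

**Proposition 3.3.** *If $n\to\infty$ and $\kappa/n\to c\in[0,\infty]$, then*

$$\frac1n\log q_n\to\Phi(c),\qquad \frac{q_{n+1}}{q_n}\to\rho(c).$$

For $0<c<\infty$, the first limit comes from writing $q_n$ as a slowly varying product of the operators $D_m^{-1}B_m$. An exponential rate does not normally determine successive ratios. Here it does, because exchangeability prevents the ratios from decreasing quickly.

## 4 Random dependence parameter

Gil-Leyva, Mena and Nicoleris (2020) also place a prior on $\kappa$. Call it $\nu$, a distribution on $\{0,1,\dots\}$. Its tail decides which side of the transition the data select.

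**Theorem 4.1.**

*(i) If $\nu$ has finite support, or $\nu(k+1)/\nu(k)\to0$, the posterior is consistent at every $P$.*

*(ii) Suppose $k^{-1}\log\nu(k)\to-\beta$, with $0<\beta<\infty$. Then the posterior is consistent at every discrete $P$. The function $\Phi(c)-\beta c$ has a unique maximizer $c_\beta\in(0,\infty)$. At every diffuse $P$, the posterior of $\kappa/n$ concentrates at $c_\beta$, and that of $\mu$ converges to $(1-\rho(c_\beta))P+\rho(c_\beta)P_0$. Moreover,*

$$\log\rho(c_\beta)=\max_{c>0}\{\Phi(c)-\beta c\}.$$

*(iii) If $k^{-1}\log\nu(k)\to0$, the posterior converges to $P_0$ at every diffuse $P$.*

The three regimes parallel the examples of De Blasi, Lijoi and Prünster (2013), where the random parameter is the total number of atoms. The Laplace argument in (ii) is of the kind used by Linero (2026), with Proposition 3.3 taking the place of an explicit likelihood.

## 5 Illustrations

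Small truncations of (3) suffice to evaluate $\rho$ at moderate $c$. For $\alpha=1$, the family that contains the Dirichlet process, they give the following approximate values.

| $c=\lim\kappa_n/n$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| limiting weight of $P_0$ | 0.078 | 0.224 | 0.308 | 0.397 |

With $\kappa_n=n$, for instance, about 31% of the mass stays on the base measure, however small $\theta$ is.

As for Theorem 4.1, Poisson priors fall under (i), as does the uniform prior on $\{0,\dots,100\}$ used by Gil-Leyva, Mena and Nicoleris (2020). Geometric and negative binomial priors fall under (ii), and priors with polynomial tails under (iii).

## 6 Discussion

At the level of priors, BBSB processes approach the Geometric process as soon as $\kappa\to\infty$. At the level of posterior limits, they behave like the Dirichlet process until $\kappa$ is comparable with the sample size. A vague prior on $\kappa$ is therefore not harmless: with polynomial tails it prevents all learning from continuous data.

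Our results concern $\mu$ as a model for the observations themselves. They do not imply inconsistency of kernel mixtures driven by $\mu$. We have also not identified the limit when $\kappa_n/n\to c>0$ and $P$ has atoms.

## Appendix A

### A.1 Notation and conventions

We write $\Pi_n$ and $\mathbb E_n$ for posterior probability and expectation, and

$$n_j=\#\{i:d_i=j\},\qquad m_j=\#\{i:d_i>j\},\qquad R=\sum_{j:\,n_j=0}w_j,\qquad W_i=w_{d_i}.$$

For finite $\kappa$, put $X=(x_j)$, $C=\alpha+\theta+2\kappa$ and $a_j=\alpha+x_{j-1}+x_j$, so that $\alpha\le a_j\le C-\theta$. Given $X$, the $v_j$ are independent $\mathsf{Be}(a_j,C-a_j)$ variables. Hence

$$\mathbb P[d\mid X]=\frac1{(C)_n}\prod_{j\ge1}(a_j)_{n_j}\,g(a_j,m_j),\qquad g(a,m)=\prod_{i=0}^{m-1}\Big(1-\frac a{C+i}\Big).\tag{4}$$

For $a>0$, comparison of a sum with an integral gives

$$\log\frac{(C)_n}{(a)_n}\le\log\Big(1+\frac Ca\Big)+n\,\psi\Big(\frac Cn\Big),\qquad \psi(\varepsilon)=\int_0^1\log\Big(1+\frac\varepsilon u\Big)du,\tag{5}$$

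and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

Fix a countable class $\mathcal F$ of continuous functions with $|f|\le1$ that contains the constant $1$ and generates the weak topology. Let $\mathcal Z$ be the set of atoms of $P$. Almost every data sequence has these three properties:

- the relative frequency of each $z\in\mathcal Z$ tends to $P\{z\}$;
- the observations outside $\mathcal Z$ are pairwise distinct;
- $n^{-1}\sum_{i\le n}f(y_i)\mathbf 1_{\{y_i\notin\mathcal Z\}}\to\int_{S\setminus\mathcal Z}f\,dP$ for each $f\in\mathcal F$.

We fix such a sequence, and prove convergence of $\mu(f)=\int f\,d\mu$ in posterior probability for each $f\in\mathcal F$. The exceptional null set therefore does not depend on $(\kappa_n)$. All arguments apply equally along subsequences of sample sizes.

### A.2 Proof of Proposition 2.1

Put $t=1/c$, so that $2+t=r+r^{-1}$.

*Convergence of the operators.* With $\mathrm B$ the Beta function,

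$$\mathbb E\big[(1-v_1)^m\mathbf 1_{\{x_1=y\}}\mid x_0=x\big]=\binom\kappa y\frac{\mathrm B(\alpha+x+y,\theta+2\kappa+m-x-y)}{\mathrm B(\alpha+x,\theta+\kappa-x)}\to\frac{(\alpha+x)_y}{y!\,(2+t)^{\alpha+x+y}} .$$

By (2) and symmetry, $A_m(x,y)$ is the geometric mean of the left side and its transpose. Also,

$$B_m(x,y)=\frac{m(\alpha+x+y)}{\theta+2\kappa+m-x-y-1}\,A_m(x,y).\tag{6}$$

So $A_m$ and $B_m$ converge entrywise to

$$A(t)(x,y)=\frac{(\alpha)_{x+y}\,(2+t)^{-\alpha-x-y}}{\sqrt{x!\,(\alpha)_x\,y!\,(\alpha)_y}},\qquad B(t)=-t\,\partial_tA(t).\tag{7}$$

Let $H$ be $A_m$ or $B_m$, let $H^L$ be its truncation to $\{0,\dots,L\}$, and let $Q$ project onto $\{x>L\}$. As $0\le H\le I$,

$$\|H-H^L\|\le2\|HQ\|\le2\|QHQ\|^{1/2}.$$

For $m\ge2$, both $(1-v)^m$ and $mv(1-v)^{m-1}$ are at most $2(1-v)^{m/2}$. Bounding the spectral radius by the largest row sum of the similar matrix in (2) gives

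$$\|QHQ\|\le2\,\mathbb E\big[(1-v_1)^{m/2}\mid x_0=L+1\big]\to2(1+t/2)^{-\alpha-L-1}.$$

The resulting bound on $\|H-H^L\|$ passes to the entrywise limits. Since $L$ is arbitrary, $A_m\to A(t)$ and $B_m\to B(t)$ in operator norm.

*Diagonalization.* The following is a generating function form of the classical Meixner diagonalization of Poisson–Gamma chains (see Diaconis, Khare and Saloff-Coste, 2008). For $z\in(-1,1)$ let $u_z(x)=z^x\sqrt{(\alpha)_x/x!}$. These vectors have dense span, and the binomial series gives

$$\langle u_z,u_{z'}\rangle=(1-zz')^{-\alpha},\qquad\langle u_z,A(t)u_{z'}\rangle=(2+t-z-z')^{-\alpha},$$

$$\langle u_z,B(t)u_{z'}\rangle=\alpha t\,(2+t-z-z')^{-\alpha-1}.$$

The map $z(s)=(r+s)/(1+rs)$ is a bijection of $(-1,1)$, and

$$1-z(s)z(s')=\frac{(1-r^2)(1-ss')}{(1+rs)(1+rs')},\qquad 2+t-z(s)-z(s')=\frac{(1-r^2)(1-r^2ss')}{r(1+rs)(1+rs')}.$$

By the first identity, $Uu_s=(1-r^2)^{\alpha/2}(1+rs)^{-\alpha}u_{z(s)}$ extends to a unitary operator. By the second, and since $tr/(1-r^2)=\tau$,

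$$\langle Uu_s,A(t)Uu_{s'}\rangle=r^\alpha(1-r^2ss')^{-\alpha},$$

$$\langle Uu_s,B(t)Uu_{s'}\rangle=\alpha\tau r^\alpha(1+rs)(1+rs')(1-r^2ss')^{-\alpha-1}.$$

Comparing coefficients, $U^*A(t)U$ is diagonal with entries $r^{\alpha+2k}$. Likewise $U^*B(t)U$ is tridiagonal, with diagonal entries $\tau(\alpha+2k)r^{\alpha+2k}$ and off-diagonal entries $\tau\sqrt{(k+1)(\alpha+k)}\,r^{\alpha+2k+1}$.

Therefore $\|A(t)\|=r^\alpha<1$, and $D_m^{-1/2}B_mD_m^{-1/2}$ converges in norm to

$$(I-A(t))^{-1/2}B(t)(I-A(t))^{-1/2}=UJ(c)U^*.$$

This operator is positive semidefinite, so its norm is $\rho(c)$. ∎

### A.3 Proof of Proposition 2.2

The matrix $J(c)$ is norm continuous in $c$, so $\rho$ is continuous. Write $r=e^{-h}$. Both $\tau/h=\tanh(h/2)/h$ and $h\gamma_k=h/(e^{(\alpha+2k)h}-1)$ decrease strictly in $h$. Hence every entry in (3) increases strictly with $c$. A top eigenvector can be chosen nonnegative, so $\rho$ is strictly increasing. Proposition 2.1 gives $\rho\le1$, and thus $\rho<1$.

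As $c\to0$ we have $r\sim c$, and both outer terms in $J_{0,0}\le\rho(c)\le\operatorname{tr}J(c)$ are asymptotic to $\alpha c^\alpha$. As $c\to\infty$,

$$J_{k,k}\to\frac12,\qquad J_{k,k+1}\to\frac12\sqrt{\frac{(k+1)(\alpha+k)}{(\alpha+2k)(\alpha+2k+2)}},$$

and the last expression tends to $1/4$ as $k\to\infty$. Testing on the indicator of $\{0,\dots,L\}$ and letting $L\to\infty$ gives $\lim_{c\to\infty}\rho(c)\ge1$. ∎

### A.4 Proof of Theorem 3.1 (i)

We first prove two lemmas.

**Lemma A.1.** *Let $\kappa/n\to0$. The following hold uniformly over all data sets of size $n$.*

*(a) $\mathbb E_nR\to0$.*

*(b) Uniformly over sets $G$ of observed values, $\mathbb E_n\mu(G)\le(1+\alpha)\,\#\{i:y_i\in G\}/n+o(1)$.*

*(c) For fixed $\eta>0$, if a value $y$ is observed $s\ge\eta n$ times, then $\mathbb E_n(\mu\{y\}-s/n)^2\to0$.*

*(d) $\mathbb E_n\sum_{j:\,n_j=1}w_j^2\to0$.*

**Proof.** Given $(d,X)$, the $v_j$, $j\ge1$, are independent $\mathsf{Be}(a_j+n_j,C-a_j+m_j)$ variables. Telescoping the products of their moments gives

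$$\mathbb E[w_j\mid d,X]=\frac{a_j+n_j}{C+n}\prod_{i<j}\Big(1-\frac{a_i}{C+m_i}\Big),\tag{8}$$

$$\mathbb E[w_j^2\mid d,X]\le\frac{a_j+n_j+1}{C+n+1}\,\mathbb E[w_j\mid d,X],\qquad \mathbb E\Big[\sum_{i>j}w_i\Bigm|d,X\Big]\le\frac{C+m_j}{C+n}.\tag{9}$$

So the expectation in (d) is at most $(C+2)/(C+n+1)\to0$.

Fix $\delta\in(0,1)$ and define

$$T=\min\{j:m_j<\delta n\},\qquad Z=\sum_{j=1}^T(x_{j-1}+x_j),\qquad N_0=\#\{j\le T:n_j=0\}.$$

The first two steps show that $\mathbb E_nZ$ and $\mathbb E_nN_0$ are $o(n)$.

*Step 1: the Binomial variables.* Given $V$ and $d$, the mass function $p$ of $x_j$ satisfies

$$(x+1)(\alpha+x)\,p(x+1)=\omega\,(\kappa-x)(\theta+\kappa-x-1)\,p(x),\qquad \omega=\frac{v_jv_{j+1}}{(1-v_j)(1-v_{j+1})}.$$

Summing over $x$ gives $\min(\alpha,1)\,\mathbb E[x_j^2\mid V,d]\le\omega C^2$. If $v_j+v_{j+1}\le1/2$, then $\omega\le(v_j+v_{j+1})^2$. Otherwise $x_j\le\kappa\le C(v_j+v_{j+1})$. In both cases, with $c_1=\min(\alpha,1)^{-1/2}$,

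$$\mathbb E[x_j\mid V,d]\le c_1C(v_j+v_{j+1}).$$

For $1\le j\le T$ we have $\mathbb E[v_j\mid d,X]\le(a_j+n_j)/(\delta n)$. Since $T$ is a function of $d$,

$$\mathbb E[Z\mid d]\le4c_1C\Big(1+\sum_{j=1}^T\mathbb E[v_j\mid d]\Big)\le4c_1C\Big(1+\frac{n+\alpha T+\mathbb E[Z\mid d]}{\delta n}\Big).$$

As $C=o(n)$ and $Z\le2\kappa T$, we may rearrange to obtain

$$\mathbb E[Z\mid d]\le o(1)\,(n+T),\quad\text{uniformly in }d.\tag{10}$$

*Step 2: the empty sticks.* Call stick $j$ *null* if $n_j=x_{j-1}=x_j=0$. With $N=\max_id_i$, the prior probability of a configuration $(d,x_0,\dots,x_N)$ is

$$\pi(x_0)\prod_{j=1}^N\int_0^1v^{n_j}(1-v)^{m_j}\,\mathsf{Bin}(x_j|\kappa,v)\,\mathsf{Be}(v|\alpha+x_{j-1},\theta+\kappa-x_{j-1})\,dv .$$

Fix $j$, and take a configuration in which $j\le T$ and stick $j$ is null. Stick $T$ is occupied, so $j<T$ and $m_j\ge\delta n$. Delete stick $j$ and lower the later labels by one. This map is injective, preserves the ties of $d$, and yields a configuration in which still $j\le T$. It removes one factor from the product, and that factor is at most

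$$\frac{(\theta+\kappa)_{m_j}}{(\alpha+\theta+\kappa)_{m_j}}\le\Big(\frac C{C+\delta n}\Big)^\alpha=o(1).$$

Hence $\Pi_n[j\le T,\ j\text{ null}]\le o(1)\,\Pi_n[j\le T]$, uniformly in $j$. Among the first $T$ sticks, at most $Z$ are empty without being null. Together with (10), this gives

$$\mathbb E_nN_0\le o(1)\,(n+\mathbb E_nT).$$

The expectation $\mathbb E_nT$ is finite. Indeed $T\le\max_id_i$, the prior satisfies $\mathbb P[d_1>j]\le(1-\alpha/C)^j$, and we condition on an event of positive probability. Since $T\le n+N_0$, it follows that

$$\mathbb E_nN_0=o(n),\qquad\mathbb E_nZ=o(n).\tag{11}$$

By (9), the sticks beyond $T$ have expected total weight at most $\delta+o(1)$. By (8), the empty sticks up to $T$ have expected weight at most $\mathbb E_n[\alpha N_0+Z]/n$. The sticks up to $T$ that carry $G$ have expected weight at most $\big((1+\alpha)\#\{i:y_i\in G\}+\mathbb E_nZ\big)/n$. As $\delta$ is arbitrary, (a) and (b) follow.

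*Step 3: frequent values occupy early sticks.* Let $j^*$ be the stick that carries the value $y$ in (c). For an allocation $d$ with $j^*=j$, form $d'$ by placing these $s$ observations on stick $1$ and raising all other labels by one. For fixed $j$, this map is injective and preserves ties.

By stationarity, we may compute $\mathbb P[d']$ from (4) with the sticks numbered from $0$. The ratio of the resulting integrand to that of $\mathbb P[d]$ is

$$\frac{(a_0)_s}{(a_j)_s}\,g(a_0,n-s)\prod_{i=1}^{j-1}\frac{g(a_i,m_i-s)}{g(a_i,m_i)}\ \ge\ \frac{(\alpha)_n(\theta)_n}{(C)_n^2}\exp\Big\{\frac{\alpha s(j-1)}{C+n}\Big\}.$$

By (5), uniformly in $j$,

$$\Pi_n[j^*=j]\le\exp\Big\{o(n)-\frac{\alpha s(j-1)}{C+n}\Big\}.$$

Thus $j^*/n\to0$ in posterior probability.

Take $\delta<\eta$. Then $j^*\le T$, and $m_i\ge\eta n$ for $i<j^*$. By (11),

$$\sum_{i<j^*}\frac{a_i}{C+m_i}\le\frac{\alpha j^*+Z}{\eta n}\to0$$

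in posterior probability. Now (8) gives $\mathbb E_n\mu\{y\}\ge s/n-o(1)$, while (8) and (9) give $\mathbb E_n[\mu\{y\}^2]\le(s/n)^2+o(1)$. This proves (c). ∎

**Lemma A.2.** *Let $\kappa\le\infty$, and let $\mathcal I$ be a nonempty set of indices whose values are each observed once. If $|f|\le1$ and $\bar f$ is the average of $f(y_i)$ over $\mathcal I$, then*

$$\mathbb E_n\Big(\sum_{i\in\mathcal I}W_i\,(f(y_i)-\bar f)\Big)^2\le\mathbb E_n\sum_{i\in\mathcal I}W_i^2 .$$

**Proof.** We may assume $1,2\in\mathcal I$. The $W_i$, $i\in\mathcal I$, are exchangeable under $\Pi_n$. So the left side equals

$$(\mathbb E_nW_1^2-\mathbb E_nW_1W_2)\sum_{i\in\mathcal I}(f(y_i)-\bar f)^2\le|\mathcal I|\,\mathbb E_nW_1^2.\qquad∎$$

**Proof of Theorem 3.1 (i).** By Lemma A.1 (c), $\mu\{z\}\to P\{z\}$ in posterior mean square for each $z\in\mathcal Z$. By (b), for finite $\mathcal Z'\subset\mathcal Z$,

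$$\limsup_n\mathbb E_n\mu(\mathcal Z\setminus\mathcal Z')\le(1+\alpha)P(\mathcal Z\setminus\mathcal Z').$$

Therefore $\mathbb E_n\sum_{z\in\mathcal Z}|\mu\{z\}-P\{z\}|\to0$.

Let $\mathcal I=\{i\le n:y_i\notin\mathcal Z\}$. By (a), $\sum_{i\in\mathcal I}W_i=1-\mu(\mathcal Z)-R\to P(S\setminus\mathcal Z)$. Lemma A.2 and (d) then give $\sum_{i\in\mathcal I}W_if(y_i)\to\int_{S\setminus\mathcal Z}f\,dP$ for $f\in\mathcal F$. The unobserved atoms contribute at most $R$ to $\mu(f)$. Hence $\mu(f)\to P(f)$ in posterior probability. ∎

### A.5 Proof of Proposition 3.3

Write $\zeta_m=q_{m+1}/q_m$ and $\lambda(u)=\rho(1/u)$. The function $\lambda$ is continuous and decreasing. For $0<c<\infty$ put $t=1/c$, so that

$$\Phi(c)=\frac1t\int_0^t\log\lambda(u)\,du .\tag{12}$$

**Lemma A.3.** *Given $m$ distinct observations,*

$$\mathbb E_mR=\zeta_m,\qquad \mathbb E_m\sum_{j:\,n_j=0}w_j^2=\frac{\zeta_m(1-\zeta_{m+1})}{m+1},\qquad \mathbb E_mR^2=\zeta_m\zeta_{m+1}+\frac{\zeta_m(1-\zeta_{m+1})}{m+1}.$$

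*Consequently, $\zeta_{m'}\ge\zeta_m-\log(m'/m)$ for all $m'\ge m$.*

**Proof.** The first expectation is the probability that the next draw is new. The second is the probability that it is new and is then repeated. By exchangeability, a repetition is equally likely to match each of the $m+1$ earlier values. The third adds the probability of two different new values. Finally, $\mathbb E_mR^2\ge\zeta_m^2$ gives $\zeta_{m+1}\ge\zeta_m-1/(m+1)$, and we sum this inequality. ∎

The *composition* of a sample is the list of its nonzero counts $n_j$ in stick order. We generate it by following the number of unallocated observations, as is done for independent length variables in Gnedin (2004).

Let $e(x)=\sqrt{\pi(x)}$, a unit vector. By (2), $\mathbb E\prod_{j\le N}f_j(v_j)=\langle e,H[f_1]\cdots H[f_N]e\rangle$. Summing over the runs of empty sticks, the composition $(s_1,\dots,s_k)$ has probability

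$$\big\langle e,\ D_{l_1}^{-1}F_1\,D_{l_2}^{-1}F_2\cdots D_{l_k}^{-1}F_k\,e\big\rangle,\qquad F_i=H\Big[\tbinom{l_i}{s_i}v^{s_i}(1-v)^{l_i-s_i}\Big],\tag{13}$$

where $l_i=s_i+\dots+s_k$.

**Lemma A.4.** *Let $\kappa/n\to c\in(0,\infty)$. Uniformly over compositions of total size at most $2n$ with at least $n-1$ parts equal to $1$, the probability (13) is at most $\exp\{n\Phi(c)+o(n)\}$.*

**Proof.** Let $M_i=D_{l_i}^{-1/2}F_iD_{l_i}^{-1/2}$. Since $F_i\le D_{l_i}$ we have $\|M_i\|\le1$, and $\|M_i\|=\lambda_{l_i}$ when $s_i=1$. The operator in (13) equals

$$D_{l_1}^{-1/2}M_1\big(D_{l_1}^{1/2}D_{l_2}^{-1/2}\big)M_2\cdots M_kD_{l_k}^{1/2}.$$

Now $D_l=(I-H[1])+H[1-(1-v)^l]$, and $(1-(1-v)^l)/l$ decreases in $l$. So for $l>l'$ we have $D_l\le(l/l')D_{l'}$, that is, $\|D_l^{1/2}D_{l'}^{-1/2}\|^2\le l/l'$. Row sums in (2) give $\|A_l\|\le1-\alpha/C$, whence $\|D_l^{-1}\|\le C/\alpha$. Also $\|D_l\|\le1$.

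Put $\bar\lambda_m=\max_{m\le l\le2n}\lambda_l$. As the $l_i$ are distinct positive integers, (13) is at most

$$\sqrt{2nC/\alpha}\prod_{i:\,s_i=1}\lambda_{l_i}\le\sqrt{2nC/\alpha}\prod_{m=1}^{n-1}\bar\lambda_m .$$

Proposition 2.1 and the monotonicity of $\lambda$ give $\limsup\bar\lambda_{\lceil u\kappa\rceil}\le\lambda(u)$ for $0<u<t$. Since $\log\bar\lambda_m\le0$, Fatou's lemma and (12) finish the proof. ∎

**Lemma A.5.** *If $\kappa/n\to c\in(0,\infty)$, then $q_n\ge\exp\{n\Phi(c)-o(n)\}$.*

**Proof.** Fix $L$ and $0<\delta<\min(1,t)$, and let $M=\lfloor\delta\kappa\rfloor$. With the superscript $L$ denoting truncation to $\{0,\dots,L\}$, put

$$G_m=(I-A_m^L)^{-1}B_m^L,\qquad G(u)=(I-A(u)^L)^{-1}B(u)^L .$$

Expanding the inverses in (13) as geometric series gives only nonnegative terms. Discarding some of them,

$$q_n\ge\pi(0)\,\big[G_nG_{n-1}\cdots G_{M+1}\big](0,0)\prod_{m=1}^MB_m(0,0).\tag{14}$$

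Here $\pi(0)=(\theta)_\kappa/(\alpha+\theta)_\kappa$ is of order $\kappa^{-\alpha}$. For $m\le\kappa$ we have $A_m(0,0)\ge A_\kappa(0,0)\to3^{-\alpha}$. So (6) gives $B_m(0,0)\ge c_2m/\kappa$, with $c_2>0$ independent of $\delta$ and $L$.

By (7), the finite matrix $G(u)$ has strictly positive entries that are continuous in $u>0$. Its Perron root $\lambda^L(u)$ is therefore continuous, and so is its positive eigenvector $\phi_u$, normalized by $\phi_u(0)=1$. Moreover $G_m\to G(u)$ whenever $m/\kappa\to u$. By compactness, entrywise and uniformly in $M<m\le n$,

$$G_m\,\phi_{(m-1)/\kappa}\ge(1-o(1))\,\lambda^L(m/\kappa)\,\phi_{m/\kappa}.$$

Column $0$ of $G_{M+1}$ dominates a fixed positive multiple of $\phi_{(M+1)/\kappa}$. Iterating the last inequality in (14) gives

$$\liminf\frac1\kappa\log q_n\ge\int_0^\delta\log(c_2u)\,du+\int_\delta^t\log\lambda^L(u)\,du .$$

Finally, $\lambda^L(u)$ is the maximum of $\langle f,B(u)f\rangle/\langle f,(I-A(u))f\rangle$ over nonzero $f$ supported in $\{0,\dots,L\}$. By Section A.2, it increases to $\lambda(u)$ with $L$. Let $L\to\infty$, and then $\delta\to0$. ∎

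**Lemma A.6.** *If $\kappa/n\to\infty$, with $\kappa=\infty$ allowed, then $q_n=e^{-o(n)}$.*

**Proof.** Fix $\varepsilon\in(0,1/2)$. Let $E=[\varepsilon/(2n),\varepsilon/n]$ and $N=\lceil(2n/\varepsilon)\log(1/\varepsilon)\rceil$. If $v_1,\dots,v_N\in E$, the first $N$ weights are each at most $\varepsilon/n$ and sum to at least $1-\varepsilon$. Each of $n$ draws then hits an unused one among these sticks with conditional probability at least $1-2\varepsilon$. Thus

$$q_n\ge(1-2\varepsilon)^n\,\mathbb P[v_1,\dots,v_N\in E].$$

The transition operator $\mathcal T$ of $V$ is positive semidefinite on $L^2(\mathsf{Be}(\alpha,\theta))$. For finite $\kappa$ this holds because $v_1,v_2$ are i.i.d. given $x_1$, and for $\kappa=\infty$ the operator is the identity. Jensen's inequality for the spectral measure of $\mathbf 1_E\mathcal T\mathbf 1_E$ gives

$$\mathbb P[v_1,\dots,v_N\in E]\ge\mathbb P[v_1\in E]\;\mathbb P[v_2\in E\mid v_1\in E]^{N-1}.$$

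The first factor is of order $n^{-\alpha}$. Beta and Binomial moments give

$$\mathbb E[(v_2-v_1)^2\mid v_1=v]=O(v/\kappa+\kappa^{-2}),$$

which is $o(n^{-2})$ uniformly on $E$. Given $v_1\in E$, the density of $nv_1$ is bounded uniformly in $n$. Hence $\mathbb P[v_2\in E\mid v_1\in E]\to1$. Since $N=O(n)$, we get $\liminf n^{-1}\log q_n\ge\log(1-2\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Proposition 3.3.** If $c=0$, Lemmas A.1 (a) and A.3 give $\max_{n/2\le m\le n}\zeta_m\to0$, which implies both assertions. For $c>0$, the first assertion follows from Lemmas A.4–A.6.

For the second, fix $b>1$ and let $c<\infty$. Apply the first assertion at sample sizes $n$ and $\lfloor bn\rfloor$, with the same $\kappa$. By (12), the geometric mean of $\zeta_m$ over $n\le m<\lfloor bn\rfloor$ tends to

$$\exp\Big\{\frac1{(b-1)t}\int_t^{bt}\log\lambda(u)\,du\Big\}\le\rho(c).$$

By Lemma A.3, each of these $\zeta_m$ is at least $\zeta_n-\log b$. So $\limsup\zeta_n\le\rho(c)+\log b$.

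Similarly, the geometric mean over $\lceil n/b\rceil\le m<n$ has a limit that is at least $\rho(c)$. For $c=\infty$ this limit is $1$, by Lemma A.6. Each of these $\zeta_m$ is at most $\zeta_n+\log b$, so $\liminf\zeta_n\ge\rho(c)-\log b$. Let $b\downarrow1$. ∎

### A.6 Proof of Theorem 3.1 (ii)

By part (i), we may assume $c>0$. The observations are distinct. Proposition 3.3 shows that $\zeta_n$ and $\zeta_{n+1}$, both computed with $\kappa_n$, tend to $\rho(c)$. So Lemma A.3 gives

$$\mathbb E_n(R-\rho(c))^2\to0.$$

The unobserved atoms are i.i.d. from $P_0$, and the same lemma gives, for $f\in\mathcal F$,

$$\mathbb E_n\Big(\sum_{j:\,n_j=0}w_jf(\xi_j)-R\,P_0(f)\Big)^2\le\frac1{n+1}.$$

If $c=\infty$, then $R\to1$ and the proof is complete.

Let $c<\infty$. We show that no observation keeps a large weight. Fix $\delta\in(0,1/2)$ and put $s=\lfloor\delta n\rfloor-1$. The number $q_n\mathbb E_nW_1^s$ is the prior probability of one specified partition of $n+s$ draws, with one block of size $s+1$ and $n-1$ singletons. There are $\binom{n+s}{s+1}\ge\delta^{-s}$ such partitions, all equally likely. Together they account for $n$ compositions, each covered by Lemma A.4. Using also Lemma A.5,

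$$\mathbb E_nW_1^s\le\frac{n\,\delta^s\,e^{n\Phi(c)+o(n)}}{q_n}\le\delta^se^{o(n)}.$$

Markov's inequality gives $\Pi_n[\max_iW_i>2\delta]\le n2^{-s}e^{o(n)}\to0$. As $\delta$ is arbitrary, $\mathbb E_n\sum_iW_i^2\le\mathbb E_n\max_iW_i\to0$.

By Lemma A.2, in posterior probability,

$$\mu(f)=(1-R)\,\frac1n\sum_{i=1}^nf(y_i)+R\,P_0(f)+o(1)\to(1-\rho(c))P(f)+\rho(c)P_0(f).\qquad∎$$

### A.7 Proof of Theorem 4.1

For our fixed data sequence, Theorem 3.1 holds along every sequence with $\kappa_n/n\to c$. It therefore holds uniformly for $\kappa/n$ in any neighbourhoods that shrink to $c$. So it suffices to show that the posterior of $\kappa/n$ concentrates at the appropriate point of $[0,\infty]$.

*Consistency in (i) and (ii).* Let the data have $k$ distinct values, with frequencies $s_1,\dots,s_k$. Let $Q_\kappa\le1$ be the probability of this multiset of frequencies given $\kappa$. The posterior of $\kappa$ is proportional to $\nu(\kappa)Q_\kappa$.

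Take $\kappa=\lceil\varepsilon n\rceil$, and keep only the configurations with $x_0=\dots=x_k=0$ and $n_j=s_j$ for $j\le k$. We have

$$\mathbb P[x_1=0\mid x_0=0]=\frac{(\theta+\kappa)_\kappa}{(\alpha+\theta+\kappa)_\kappa}\ge e^{-\alpha},$$

so (4) gives

$$Q_\kappa\ge\pi(0)\,\frac{n!}{(C)_n}\prod_{j=1}^k\Big\{e^{-\alpha}\Big(1-\frac\alpha C\Big)^n\frac{(\alpha)_{s_j}}{s_j!}\Big\}.$$

Now use (5), together with $(\alpha)_s/s!\ge\alpha/s$ and $\prod_js_j\le(n/k)^k$. For some constant $b_\varepsilon>0$,

$$Q_{\lceil\varepsilon n\rceil}\ge e^{-n\psi(2\varepsilon)-o(n)}\,(b_\varepsilon k/n)^k.\tag{15}$$

For $0<\varepsilon<\eta$,

$$\Pi_n[\kappa>\eta n]\le\frac{\sum_{l>\eta n}\nu(l)}{\nu(\lceil\varepsilon n\rceil)\,Q_{\lceil\varepsilon n\rceil}}.\tag{16}$$

In (i), the case of finite support is immediate. Otherwise, the ratio of prior probabilities in (16) decays faster than any exponential, while (15) is at least $e^{-O(n)}$. Hence $\kappa/n$ concentrates at $0$.

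In (ii) with $P$ discrete, convergence of the relative frequencies implies $k=o(n)$. Then (16) is at most $\exp\{-n[\beta(\eta-\varepsilon)-\psi(2\varepsilon)]+o(n)\}$, which tends to zero for small $\varepsilon$.

*Diffuse $P$ in (ii) and (iii).* The posterior of $\kappa$ is now proportional to $\nu(\kappa)q_n(\kappa)$. Set $\beta=0$ in case (iii). Whenever $\kappa/n\to c<\infty$, Proposition 3.3 gives

$$n^{-1}\log\{\nu(\kappa)q_n(\kappa)\}\to\Phi(c)-\beta c.\tag{17}$$

For compact $F\subset[0,\infty)$, taking the largest of the $O(n)$ terms and passing to subsequences yields

$$\limsup_n\frac1n\log\sum_{\kappa/n\in F}\nu(\kappa)q_n(\kappa)\le\max_{c\in F}\{\Phi(c)-\beta c\}.\tag{18}$$

In (iii), the terms with $\kappa\le Mn$ have exponential rate at most $\Phi(M)$. The single term $\kappa=\lceil2Mn\rceil$ has the strictly larger rate $\Phi(2M)$. So $\kappa/n$ concentrates at $\infty$.

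In (ii), $\Phi(c)-\beta c$ tends to $-\infty$ at both ends of $(0,\infty)$, so it attains its maximum. Differentiating (12) gives $c\,\Phi'(c)=\Phi(c)-\log\rho(c)$. Every maximizer therefore satisfies $\log\rho(c)=\Phi(c)-\beta c$. The right side is the same at all maximizers and $\rho$ is injective, so the maximizer $c_\beta$ is unique.

The terms with $\kappa>Mn$ sum to at most $e^{-\beta Mn+o(n)}$, which is negligible for large $M$. Applying (17) at $c_\beta$, and (18) to $[0,M]$ with an open neighbourhood of $c_\beta$ removed, shows that $\kappa/n$ concentrates at $c_\beta$. ∎
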